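# Can One Step of Policy Improvement Reach a Goal? A Dimension Threshold for Low-Rank Representations of Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

One-step forward-backward (FB) learning fits a rank-$d$ approximation to the successor measure of a behavior policy and then acts greedily. We ask whether the resulting policy solves its task when the fit is optimal. For point goals and Brownian behavior on a closed $D$-dimensional manifold, the answer depends on $D$. Call a run successful if it approaches the goal to within the length scale of the finest retained feature. As $d\to\infty$, the success probability tends to one on every surface. It is $O(1/d)$ on every manifold with $D\ge4$, at every discount rate. On the round three-sphere, with whole eigenspaces retained, it stays away from both zero and one. The failure is caused by ringing, and damping the task vector restores success for every $D\ge2$ without retraining. We also give a filter for every finite environment with a stay action and an irreducible behavior chain. For all state rewards in $[0,1]$, it attains the optimal long-run reward, up to any chosen tolerance plus the variation of the reward over a radius set by the first discarded singular value.

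## 1 Introduction

Zero-shot reinforcement learning (RL) aims to learn a representation from reward-free data and to turn any later reward into a policy at almost no cost. FB representations [1, 2] do this by factorizing the successor measures of many policies. Zheng, Jayanth and Eysenbach [3] showed that exact factorizations need full rank and that the usual contraction argument does not apply to FB training. They proposed *one-step FB*, which factorizes the successor measure of the behavior policy alone and improves that policy once.

The target of one-step FB is a truncated singular value decomposition (SVD). Knowing this says little about the policy, because a greedy agent can be stopped by a single spurious local maximum. This paper studies the question:

> *If one-step FB is trained perfectly, does its policy go where the reward is?*

At full rank, the maximum principle says that it reaches every goal. One would therefore expect a large rank to suffice. We show that this expectation depends on the dimension of the state space.

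First, for point goals and Brownian behavior on closed manifolds, we locate a threshold at dimension three (Theorems 1 and 2). On surfaces, the method succeeds with probability tending to one. From dimension four on, the optimal representation surrounds every goal with barriers, and the success probability tends to zero as the rank grows. No sampling or optimization error is involved.

Second, we repair the method by rescaling the task vector. In the same setting, this removes the threshold (Theorem 3). In finite environments with a stay action and an irreducible behavior chain, it lets one low-rank representation and one improvement step nearly optimize every slowly varying state reward in the long run (Theorem 4). That result needs neither reversibility nor deterministic dynamics.

Third, we solve a finite rearrangement problem with many slots per object (Theorem 5). Its spectrum splits into levels. Keeping the first nonconstant level gives an optimal policy, and so does keeping all levels. Stopping at any level in between fails from most starts.

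## 2 Preliminary

Related work is discussed in Appendix A. The analytic results that we cite are stated in Appendix B.

**Successor measure.** Consider a finite controlled Markov process (CMP) with transition kernel $p$, discount $\gamma\in(0,1)$ and horizon $H=1/(1-\gamma)$. A behavior policy $\beta$ induces a state chain $P$, assumed irreducible, with stationary distribution $\rho$. Adjoints and $L^2$ norms refer to $\rho$. Put

$$L=H(I-\gamma P),\qquad M=L^{-1},\qquad (Tu)(s,a)=\sum_{s'}p(s'\mid s,a)u(s').$$

The matrix $M$ is stochastic, and $TM$ is the successor measure over future states. Let $1=\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $M$, with orthonormal right singular functions $\varphi_j$. Let $\Pi$ project onto the first $d$ of them.

**One-step FB.** We let the backward map depend on the state only, as in [2]. The formulation in [3] also allows it to depend on the action. The regression loss is

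$$\mathbb E_{s\sim\rho,\ a\sim\beta(\cdot\mid s),\ s_f\sim\rho}\Big[\big(F(s,a)^\top B(s_f)-TM(s,a;s_f)/\rho(s_f)\big)^2\Big].$$

For deterministic dynamics, $T$ is an isometry. By the Eckart–Young theorem, the minimizing products $F^\top B$ of rank $d$ are then exactly those given by

$$B=(\varphi_1,\dots,\varphi_d),\qquad F=TMB. \tag{1}$$

For stochastic dynamics, we take (1) as the definition of the representation.

A reward $f$ is encoded as $z=\mathbb E_\rho[Bf]$, and a goal $g$ as $z=B(g)$. The policy maximizes $F(s,a)^\top z=Tu(s,a)$, where $u=M\Pi f$. Ties may be broken arbitrarily.

**Continuous state spaces.** We study the following small-step model of (1). The state space $X$ is a smooth, connected, closed Riemannian manifold of dimension $D\ge2$. Actions are velocities of norm at most one. The behavior is Brownian motion with generator $\Delta$, and the discount rate is $m>0$.

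Thus $M=m(m-\Delta)^{-1}$. Its singular functions satisfy $-\Delta\varphi_j=\lambda_j^2\varphi_j$, and we normalize them with respect to volume. Up to a positive constant, the predicted value for goal $g$ is

$$u_d(x)=\sum_{j\le d}\frac{\varphi_j(x)\varphi_j(g)}{m+\lambda_j^2}. \tag{2}$$

The greedy agent follows the ascending gradient curves of $u_d$.

Write $|x|=\operatorname{dist}(x,g)$ and $K=\lambda_d$. Weyl's law gives $K\asymp d^{1/D}$, and $1/K$ is the length scale of the finest feature. The *success probability* $p_d$ is the fraction of starting points, by volume, whose gradient curve reaches $\{|x|\le1/K\}$. Constants $c,C>0$ may depend on $X$, $m$ and $g$, but never on $d$.

## 3 Understanding the One-Step FB Policy

The analysis has two parts.

- §3.1 shows that surfaces and manifolds of dimension at least four behave in opposite ways, whatever their geometry.
- §3.2 uses spheres to examine dimension three and the spatial extent of the failure.

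### 3.1 Does a Larger Representation Reach More Goals?

**Theorem 1 (Dimension threshold).** *Fix any closed manifold $X$ as above, any $m>0$ and any goal $g$.*

*(a) If $D=2$, then $p_d\to1$ as $d\to\infty$.*

*(b) If $D\ge4$, then $p_d=O(1/d)$. More precisely, let $d$ be large and let*

$$C/K\le R\le cK^{-(D-1)/(D+1)}.$$

*No continuous path along which $u_d$ is nondecreasing leads from $\{|x|\ge2R\}$ to $\{|x|\le R\}$.*

The proofs are in Appendices C.1 and C.2. The location of the threshold comes from comparing two slopes. At distance $R$ from the goal, the true value has slope of order $R^{1-D}$. Truncation adds a spherical wave whose slope has order

$$R^{1-D}(KR)^{(D-3)/2}.$$

For $D>3$, the wave eventually dominates, and its troughs enclose the goal. For $D=2$, it fades. Other waves can still focus elsewhere on the surface, and most of the proof of (a) shows that few trajectories meet those spots.

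Part (b) is not a lack of resolution. An agent that starts far away is stopped at a distance of at least $cK^{2/(D+1)}$ times the length scale $1/K$. Moreover, Fact 1 in Appendix B shows that, for large $d$, every maximizer of the projected reward $\sum_{j\le d}\varphi_j(x)\varphi_j(g)$ lies within $1/K$ of $g$. The representation locates the goal, but one improvement step does not get the agent there.

### 3.2 What Happens in Dimension Three, and Far from the Goal?

**Theorem 2 (Spheres).** *Let $X$ be the round unit sphere, fix $m>0$, and let $d\to\infty$ through ranks that retain whole eigenspaces.*

*(a) If $D=3$, then $0<\liminf p_d\le\limsup p_d<1$.*

*(b) If $D\ge4$ and $\varepsilon>0$, then for all large $d$, no greedy trajectory ever gets more than $\varepsilon$ closer to $g$ than it started.*

The proof is in Appendix C.3. In case (b), the limiting policy makes no progress from any start. In contrast, the untruncated value decreases with distance on a sphere, so its greedy policy follows shortest paths.

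## 4 A Filtered Algorithm for Zero-Shot RL

We keep $F$ and $B$ and change only the task vector:

$$z_j=w_j\,\mathbb E_\rho[\varphi_jf]. \tag{3}$$

The weights $w_j$ are functions of the singular values and do not depend on the reward.

### 4.1 Removing the Dimension Threshold

**Theorem 3.** *Fix a closed manifold of any dimension $D\ge2$, a rate $m>0$ and a goal $g$. Multiply term $j$ of (2) by*

$$w_j=e^{-t(m+\lambda_j^2)},\qquad t=(D+1)K^{-2}\log K.$$

*Then the success probability equals one for all large $d$.*

The proof is in Appendix C.4. This filter is the time shift of Dubail, Stojanovic and Proutiere [4], applied after training. Theorems 1 and 3 show that for $D\ge4$ it changes the limiting success probability from zero to one.

### 4.2 From Goals to All Rewards

Return to a finite CMP. Suppose that every state has a *stay action*, which leaves the state unchanged. Let $\operatorname{dist}$ be the distance in the undirected graph that joins $s$ and $s'$ whenever $P(s,s')>0$ or $P(s',s)>0$. Define

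$$\mu=\min_{s,s'}M(s,s'),\qquad \ell=\log\frac{24H}{\mu^2},\qquad \omega_r(R)=\max_{\operatorname{dist}(s,s')\le R}|r(s)-r(s')|.$$

With $\mathrm{Ch}_k$ denoting the Chebyshev polynomial of degree $k$, set

$$\chi(x)=\mathrm{Ch}_k\Big(\frac{\alpha'+\alpha-2x}{\alpha'-\alpha}\Big)\Big/\mathrm{Ch}_k\Big(\frac{\alpha'+\alpha}{\alpha'-\alpha}\Big).$$

The parameters are as follows.

| Behavior chain | $k$ | $\alpha$ | $\alpha'$ | $w_j$ |
|---|---|---|---|---|
| Any irreducible chain | $\lceil H\sigma_{d+1}\ell\rceil$ | $\sigma_{d+1}^{-2}$ | $4H^2$ | $\chi(\sigma_j^{-2})$ |
| Reversible | $\lceil\sqrt{H\sigma_{d+1}}\,\ell\rceil$ | $\sigma_{d+1}^{-1}$ | $2H$ | $\chi(\sigma_j^{-1})$ |

> **Algorithm 1: Filtered one-step FB**
>
> **Input:** the representation (1), a reward $r$ and a tolerance $\varepsilon>0$.
>
> 1. Set $f=re^{\tau r}$ with $\tau\ge\ell/\varepsilon$.
> 2. Compute $z$ from (3).
>
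> **Output:** $\pi(s)\in\arg\max_aF(s,a)^\top z$.

Step 1 is the reward weighting used in the experiments of [3], up to normalization.

**Theorem 4 (All rewards).** *Consider a finite CMP with a stay action and an irreducible behavior chain, and fix $1\le d<|\mathcal S|$. For every nonzero $r:\mathcal S\to[0,1]$, every $\varepsilon>0$ and every start, the policy of Algorithm 1 satisfies*

$$\operatorname{dist}\big(s_t,\{r\ge\max r-\varepsilon\}\big)\le2k,\qquad\text{and hence}\qquad r(s_t)\ge\max r-\varepsilon-\omega_r(2k),$$

*at all but finitely many times $t$, almost surely. For deterministic dynamics, there are at most $H\ell$ exceptional times. In general, their expected number is at most $3H\mu^{-3/2}$.*

The proof is in Appendix C.5. No policy earns more than $\max r$ per step, so the long-run reward is within $\varepsilon+\omega_r(2k)$ of optimal. The filter confines the approximation error to a neighborhood of the best states. Elsewhere, the full-rank value is reproduced almost exactly.

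For example, take the lazy random walk on a $D$-dimensional discrete torus of side $n$, with $D$ fixed and $H=n^2$. Its eigenvalues give $H\sigma_{d+1}=O(n^2d^{-2/D})$, and its $O(n^2)$ uniform mixing time gives $\ell=O(\log n)$. Hence

$$d=O\big((\varepsilon^{-1}\log n)^D\big)$$

features give long-run error $2\varepsilon$ for all rewards that change by at most $1/n$ per step. This is compatible with the full-rank requirement in [3], which concerns exact discounted values of arbitrary rewards.

## 5 A Didactic Example

The failure also occurs in finite deterministic CMPs. In the *rearrangement CMP*, each of $N$ objects occupies one of $q$ slots, and slots may be shared. An action puts one object in one slot. The behavior policy is uniform over actions.

The singular functions split into levels $l=0,\dots,N$, where level $l$ describes interactions among $l$ objects. Keeping levels $0,\dots,k$ gives rank

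$$d_k=\sum_{l\le k}\binom Nl(q-1)^l.$$

**Theorem 5.** *Let $N\ge4$ and $q\ge12N^2$. For every $\gamma\in(0,1)$ and every goal, the following hold.*

*(a) At ranks $d_1$ and $d_N$, one-step FB reaches the goal by a shortest path from every start.*

*(b) At rank $d_k$ with $2\le k\le N-1$, it never reaches the goal from a start with at most $k-2$ objects in place. From a uniform start, it reaches the goal with probability at most $(N/q)^{k-1}$.*

*(c) At each rank in (b), an explicit goal-independent filter (3) gives shortest paths from every start.*

The proof is in Appendix C.6. The training loss strictly decreases with $k$, so selecting a model by its loss prefers every failing representation in (b) to the optimal one of rank $d_1$.

## 6 Conclusion and Limitations

An optimal least-squares fit to the successor measure can give a useless policy. For point goals and Brownian behavior, this happens at large rank on every closed manifold of dimension at least four. Filtering the task vector restores goal reaching with the same representation.

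**Limitations.** We analyze exact spectral representations and greedy policies, rather than neural training or multi-step FB. The manifold model has no boundary and no noise at deployment. Dimension three is treated only on the sphere. For general manifolds with $D\ge4$, the barriers that we construct shrink as $d$ grows, and failure at a fixed distance is proved only on spheres. Theorem 4 needs a stay action and is informative only when the reward varies little over distance $2k$.

Zheng et al. [3] report weak results on state-based goal tasks and no consistent benefit from increasing $d$. Our results suggest a mechanism, but we have not tested it on their benchmarks.

## A Related Work

**Low-rank successor measures.** The connection between FB and the SVD goes back to [7]. Approximation bounds for values appear in [1, 5, 6]. The closest works are [4, 5]. Dubail et al. prove approximation and estimation bounds for time-shifted successor measures, and they observe better goal reaching after shifting. Azad et al. observe spurious local maxima and degradation at larger capacity, and they use action repetition as a low-pass filter. The idea that spectral damping helps is theirs. To our knowledge, the dimension threshold and the guarantees here for greedy trajectories are new.

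**One-step improvement.** Ollivier [8] identifies optimal features under strong behavior regularization. Tang et al. [9] give optimal low-rank approximations of advantages. The use of a maximum principle to exclude traps at full rank is classical [10]; see [11] for greedy control with spectral successor features of a random walk.

**Spectral summation.** Sharp Fourier truncation has long been known to converge or diverge depending on dimension, as in the Pinsky phenomenon [12, 13]. Our Euclidean and spherical calculations use the methods of that theory. Our contribution concerns gradient trajectories, including on arbitrary closed manifolds. Chebyshev localization of inverse operators is also classical [14, 15]. Theorem 4 combines it with SVD truncation and reward weighting.

## B Preliminary

Define

$$E_\lambda(x)=\sum_{\lambda_j\le\lambda}\varphi_j(x)\varphi_j(g),\qquad E^0_\lambda(x)=(2\pi)^{-D}\int_{\xi\in\mathbb R^D,\ |\xi|\le\lambda}e^{\mathrm i|x|\xi_1}\,d\xi.$$

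**Fact 1** (Hörmander [16]; for derivatives, see [17, Section 1]). There is $R_1\in(0,1)$, smaller than the injectivity radius, such that for $\lambda\ge0$ and $i=0,1$,

$$|\nabla^i(E_\lambda-E^0_\lambda)(x)|\le C(1+\lambda)^{D-1+i}\qquad(|x|\le R_1).$$

For $|x|\ge R_1$, we have $|E_\lambda(x)|\le C(1+\lambda)^{D-1}$. The corresponding diagonal estimates give, for all $x$, all $n\ge0$ and $i\le2$,

$$\sum_{\lambda_j\in[n,n+1]}|\nabla^i\varphi_j(x)|^2\le C(1+n)^{D-1+2i}. \tag{4}$$

**Fact 2** (Sogge [18]). If $D=2$ and $v$ has frequencies in $[n,n+1]$, then $\|v\|_6\le C(1+n)^{1/6}\|v\|_2$.

Apply this to both $v$ and $\Delta v$. Elliptic regularity and interpolation then give

$$\|\nabla v\|_6\le C(1+n)^{7/6}\|v\|_2. \tag{5}$$

**Fact 3** (Finite propagation [19]). If an even integrable continuous function $a$ has Fourier transform supported in $[-R,R]$, then $a(\sqrt{-\Delta})\delta_g$ is supported in $\{|x|\le R\}$. The same holds in $\mathbb R^D$.

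**Fact 4** (Heat and Green kernels). The heat kernel $h_s(x)=h_s(x,g)$ is positive, and $h_s(x)\le Cs^{-D/2}e^{-|x|^2/(5s)}$ for $s\le1$ [20]. The Green function $G=\int_0^\infty e^{-ms}h_s\,ds$ is smooth away from $g$, where $\Delta G=mG\ge c$. For $D=2$, its standard logarithmic singularity gives

$$\nabla G=-\frac{\nabla|x|}{2\pi|x|}+O(1)$$

near $g$, both on $X$ and in the plane.

For a multiplier $a$, write $\mathcal K_a=\int a\,dE_\lambda$ and $\mathcal K_a^0=\int a\,dE^0_\lambda$. If $a$ has bounded variation and decays rapidly, integration by parts and Fact 1 give

$$|\nabla^i(\mathcal K_a-\mathcal K^0_a)|\le C\int_0^\infty(1+\lambda)^{D-1+i}\,|da(\lambda)|\qquad(|x|\le R_1,\ i=0,1). \tag{6}$$

Let $a_K=\mathbf 1_{[0,K]}/(m+\lambda^2)$. Then $u_d=\mathcal K_{a_K}-\zeta$, where $\zeta$ collects the terms with $j>d$ and $\lambda_j=K$. By (4) and Cauchy–Schwarz,

$$\|\nabla^i\zeta\|_\infty\le CK^{D-3+i},\qquad \|\zeta\|_2\le CK^{(D-5)/2}. \tag{7}$$

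**Lemma 1.** *If $v$ is smooth on $X$ and $\Delta v\ge c>0$ outside an open set $U$, then almost every ascending gradient curve of $v$ enters $U$.*

*Proof.* Let $Z$ be the closed set of starts whose curves never enter $U$. By Liouville's formula, the image of $Z$ at time $s$ has volume at least $e^{cs}\operatorname{vol}(Z)$. Since $X$ has finite volume, $\operatorname{vol}(Z)=0$. ∎

## C Theoretical Analysis

### C.1 Barriers in Dimension Four and Above

*Proof of Theorem 1(b).* Since $D\ge4$, equations (6) and (7) give $u_d=\mathcal K^0_{a_K}+O(K^{D-3})$ on $\{|x|\le R_1\}$. Replacing $m$ by zero in the Euclidean integral costs at most

$$C\int_0^K\frac{m\lambda^{D-3}}{m+\lambda^2}\,d\lambda=O(K^{D-3}).$$

Therefore

$$u_d(x)=K^{D-2}V(K|x|)+O(K^{D-3}),\qquad V(t)=(2\pi)^{-D}\int_{|\xi|\le1}\frac{e^{\mathrm it\xi_1}}{|\xi|^2}\,d\xi. \tag{8}$$

As a radial function on $\mathbb R^D$, $V$ satisfies $-\Delta V=(2\pi t)^{-D/2}J_{D/2}(t)$. Integrating over a ball gives

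$$V'(t)=-(2\pi)^{-D/2}t^{1-D}\int_0^ts^{D/2-1}J_{D/2}(s)\,ds.$$

For constants $\theta_D$ and $\kappa_D$, the Bessel expansion is

$$J_{D/2}(s)=\sqrt{\frac2{\pi s}}\Big(\cos(s-\theta_D)+\frac{\kappa_D}s\sin(s-\theta_D)+O(s^{-2})\Big).$$

Integrating the oscillatory terms by parts shows that the integral equals

$$\sqrt{2/\pi}\ t^{(D-3)/2}\sin(t-\theta_D)+O\big(t^{(D-5)/2}+\log t\big).$$

Because $D>3$, the error is $o(t^{(D-3)/2})$. Hence, for some $c_D>0$,

$$V'(t)=-c_Dt^{-(D+1)/2}\big(\sin(t-\theta_D)+o(1)\big).$$

For all $t$ above some $t_0\ge1$, the interval $[t,2t]$ therefore contains points $t_1<t_2$ with

$$V(t_2)-V(t_1)\ge ct^{-(D+1)/2}.$$

To find them, take an interval of length $2\pi/3$ on which the sine is at most $-1/2$.

Set $t=KR$. If $t_0\le t\le c'K^{2/(D+1)}$ with $c'$ small, this gap, multiplied by $K^{D-2}$, exceeds twice the error in (8). Also $2R<R_1$ for large $d$. Thus

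$$\min_{|x|=t_2/K}u_d(x)>\max_{|x|=t_1/K}u_d(x).$$

A path from distance at least $2R$ to distance at most $R$ visits the outer sphere and later the inner sphere. The function $u_d$ cannot be nondecreasing along it.

Taking $R=t_0/K$ confines all successful starts to a ball of radius $2t_0/K$. Its volume is $O(K^{-D})=O(1/d)$. ∎

### C.2 Success on Every Surface

*Proof of Theorem 1(a).*

**Step 1: Localizing the discarded frequencies.** Let $a(\lambda)=\mathbf 1_{|\lambda|>K}/(m+\lambda^2)$, so that $u_d=G-\mathcal K_a-\zeta$. Fix an even Schwartz function $\psi$ whose Fourier transform equals one near zero and is supported in $(-1/2,1/2)$. For $R\in[1/K,1]$, set

$$\psi_R(\lambda)=R\psi(R\lambda),\qquad b_R=a-a*\psi_R.$$

By Fact 3,

$$\mathcal K_a=\mathcal K_{b_R},\qquad\mathcal K^0_a=\mathcal K^0_{b_R}\qquad\text{on }\{|x|>R/2\}. \tag{9}$$

On $[0,\infty)$, the function $b_R$ has one jump, at $K$, of size at most $K^{-2}$. Elsewhere, for every $n$,

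$$|b_R^{(i)}(\lambda)|\le C_nK^{-2}R^i\big(1+R|\lambda-K|\big)^{-n},\qquad i=0,1. \tag{10}$$

To verify this, put $y=|\lambda-K|$. If $Ry\le1$, use $|a|\le K^{-2}$, $|a'|\le CK^{-3}$ and $R\ge1/K$. If $Ry>1$, then $a$ is smooth within distance $y/2$ of $\lambda$, and its $j$th derivative there is at most $C_jK^{-2}y^{-j}$. Subtract its Taylor polynomial at $\lambda$ of degree $n-1$, with $n\ge2$. Convolution with $\psi_R$ preserves polynomials. At every displacement $v$, the remainder is at most $C_nK^{-2}(|v|/y)^n$. Integrating it against $|\psi_R|$ or $|\psi_R'|$ proves (10).

**Step 2: Near the goal.** Let $1/K\le|x|\le R_1$, and take $R=|x|$. By (10),

$$\int_0^\infty(1+\lambda)^2|db_R|\le C.$$

Equations (6) and (9) give $\nabla\mathcal K_a=\nabla\mathcal K_a^0+O(1)$ at $x$. Together with Fact 4 and (7), this yields the radial derivative

$$\partial_{\rm rad}u_d=-\frac1{2\pi}\int_0^K\frac{\lambda^2J_1(\lambda|x|)}{m+\lambda^2}\,d\lambda+O(1)=-\frac{1-J_0(K|x|)}{2\pi|x|}+O(1).$$

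Since $\sup_{t\ge1}J_0(t)<1$, there is $R_0\in(0,R_1]$, independent of $d$, such that this derivative is negative on $1/K\le|x|\le R_0$. Every trajectory that reaches $\{|x|\le R_0\}$ therefore succeeds.

**Step 3: Large errors occupy boundedly many small balls.** Put $e=\mathcal K_{b_{R_0/4}}+\zeta$. Then $u_d=G-e$ on $\{|x|>R_0/8\}$. By (4), (7) and (10), the part of $e$ with frequencies in $[n,n+1)$ has $L^2$ norm at most

$$CK^{-2}(1+n)^{1/2}(1+|n-K|)^{-10}.$$

Summing over $n$ with (4) and (5) gives

$$\|\nabla e\|_6\le CK^{-1/3},\qquad\|\nabla^2e\|_\infty\le CK.$$

For $\delta\in(0,1)$, let $W_\delta=\{|\nabla e|>\delta\}$, and choose a maximal $1/K$-separated subset of it. Around its points there are disjoint balls of radius $c\delta/K$ on which $|\nabla e|\ge\delta/2$. Each contributes at least $c\delta^8K^{-2}$ to $\|\nabla e\|_6^6\le CK^{-2}$. Consequently,

$$W_\delta\text{ is covered by at most }C\delta^{-8}\text{ balls of radius }1/K. \tag{11}$$

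**Step 4: Most trajectories avoid the largest errors.** Modify $G$ inside $\{|x|<R_0/4\}$ to make it smooth, and let $\Psi_s$ be its gradient flow. By Lemma 1, almost every curve enters $\{|x|<R_0/2\}$.

Fix $\eta>0$. Outside a set of volume fraction $\eta$, every start with $|x|>R_0/2$ first reaches distance $R_0/2$ at a time $s_x\le s_*$, with $|\nabla G|\ge3\kappa$ along the way. Here $s_*<\infty$ and $\kappa\in(0,1)$ depend on $\eta$ but not on $d$. Choose $h<R_0/4$ so small that $|\nabla G|\ge2\kappa$ within distance $h$ of these arcs.

For any point $y$, the starts whose $\Psi$-curves pass within $2h$ of $y$ by time $s_*$ have area $O_{s_*}(h)$. Indeed, sampling time at spacing $h$ covers them by $O_{s_*}(1/h)$ preimages of discs of radius $O(h)$.

Remove these starts for each center in the cover of $W_\kappa$. By (11), the number of centers is bounded independently of $d$. After decreasing $h$, again independently of $d$, we lose at most another fraction $\eta$.

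Take a remaining start $x$, and let $y(s)$ be its $u_d$-gradient curve. Assume $1/K<h$. As long as $s\le s_x$ and $y(s)$ stays within $h$ of $\Psi_s(x)$, it avoids $W_\kappa$. During that time,

$$\frac d{ds}G(y(s))\ge|\nabla G|\big(|\nabla G|-\kappa\big)\ge2\kappa^2.$$

The modified $G$ varies by $O(1/K)$ on any ball of radius $1/K$. The curve thus spends total time $O(\kappa^{-2}/K)$ in each such ball. For any $\delta\in(0,1)$, Grönwall's inequality and (11) now give

$$\operatorname{dist}(y(s),\Psi_s(x))\le e^{Cs_*}\int_0^s|\nabla e(y(s'))|\,ds'\le e^{Cs_*}\Big(\delta s_*+\frac{C}{\kappa\delta^8K}\Big).$$

Choose $\delta$ small and then $d$ large, so that the right side is below $h/2$. By continuity, the estimate persists until $s_x$. Then $|y(s_x)|<R_0$, and Step 2 applies. Hence $\liminf p_d\ge1-2\eta$ for every $\eta>0$. ∎

### C.3 Spheres

With whole eigenspaces retained, $u_d$ is a function $u(\theta)$ of $\theta=|x|$. A radius at which $u'>0$ cannot be crossed inward.

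*Proof of Theorem 2(a).* On the three-sphere, the eigenvalue $n^2-1$ has projection kernel proportional to $n\sin(n\theta)/\sin\theta$. Up to a constant,

$$u=\frac{f_N}{\sin\theta},\qquad f_N(\theta)=\sum_{n=1}^N\frac{n\sin n\theta}{n^2-1+m}=\sum_{n=1}^N\frac{\sin n\theta}n+Q_N(\theta).$$

The coefficients of $Q_N$ are $O(n^{-3})$, so $Q_N$ converges in $C^1[0,\pi]$ to some $Q$. These functions vanish at both endpoints. With $\nu=N+1/2$,

$$f_N'=\frac{\sin\nu\theta}{2\sin(\theta/2)}-\frac12+Q_N',\qquad-\sin^2\theta\ u'=\cos\theta\,f_N-\sin\theta\,f_N'.$$

Near zero, uniformly in $N$, it follows that

$$-\sin^2\theta\ u'=\operatorname{Si}(\nu\theta)-\sin\nu\theta+O(\theta),\qquad\operatorname{Si}(t)=\int_0^t\frac{\sin s}s\,ds.$$

The function $\operatorname{Si}(t)-\sin t$ increases from zero on $(0,\pi]$. For $t\ge\pi$, it is at least $\operatorname{Si}(2\pi)-1>0.4$. Since $\nu>K$, we obtain $u'<0$ on $[1/K,\theta_0]$ for a fixed $\theta_0>0$. Thus $\liminf p_d>0$.

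On compact subsets of $(0,\pi)$, $f_N$ converges uniformly to $f=(\pi-\theta)/2+Q$, and

$$-\sin^2\theta\ u'=(\cos\theta\,f-\sin\theta\,f')-\cos(\theta/2)\sin\nu\theta+o(1).$$

Because $f$ is $C^1$ and $f(\pi)=0$, the first bracket is $o(\pi-\theta)$ as $\theta\to\pi$. In contrast, $\cos(\theta/2)\sim(\pi-\theta)/2$. A fixed interval close to $\pi$ therefore contains a point with $u'>0$ for all large $N$. Every start in the cap beyond that interval fails, so $\limsup p_d<1$. ∎

*Proof of Theorem 2(b).* Let $Z_N$ be the projection kernel for degrees at most $N$, so that $(m-\Delta)u=Z_N$. By [21, (4.5.3)], $Z_N$ is the Jacobi polynomial $P_N^{(D/2,D/2-1)}(\cos\theta)$ times a factor asymptotic to $cN^{D/2}$. Darboux's formula [21, Theorem 8.21.8] gives, uniformly on a compact interval $I\subset(0,\pi)$,

$$Z_N(\theta)=N^{(D-1)/2}\big(A(\theta)\cos(\nu\theta+\vartheta)+o(1)\big).$$

Here $A$ is smooth and positive, $\nu=N+D/2$, and $\vartheta$ is constant. Summation by parts in (2) gives

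$$\sup_I|u|\le CN^{(D-5)/2}+C\sum_{l=1}^Nl^{(D-7)/2}=o(N^{(D-3)/2}).$$

Suppose that $u'\le0$ on $I$ for infinitely many $N$. Along that subsequence, $\int_I|u'|=o(N^{(D-3)/2})$. Fix a nonzero smooth bump $\psi\ge0$ supported in $I$, and put $v=\psi(\theta)\cos(\nu\theta+\vartheta)$. Integration by parts gives

$$\int_IZ_Nv\,\sin^{D-1}\theta\,d\theta=\int_I(muv+u'v')\sin^{D-1}\theta\,d\theta.$$

The left side is at least $cN^{(D-1)/2}$. The right side is $o(N^{(D-1)/2})$, since $|v'|=O(N)$. This is a contradiction.

Thus every fixed $I$ eventually contains a barrier. Apply this to finitely many intervals chosen so that every subinterval of $[0,\pi]$ of length $\varepsilon$ contains one of them. ∎

### C.4 The Heat Filter

*Proof of Theorem 3.* Let $u$ be the filtered rank-$d$ sum. The corresponding infinite sum is $v=\int_t^\infty e^{-ms}h_s\,ds$. By (4) and $tK^2\ge1$,

$$\|u-v\|_{C^2}\le C\sum_{n\ge0}(K+n)^{D-1}e^{-t(K+n)^2}\le CK^De^{-tK^2}=C/K.$$

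For large $d$, we have $v\ge c$ and $\Delta v=mv-e^{-mt}h_t$. Put $R=C_1\log K/K$, where $C_1^2>5D(D+1)$. Fact 4 shows that $h_t=o(1)$ on $\{|x|\ge R\}$. Hence $\Delta u\ge c$ there. By Lemma 1, almost every trajectory enters $\{|x|<R\}$.

It remains to cross the annulus $1/K\le|x|\le R$. The Euclidean counterpart $v^0$ of $v$ satisfies

$$-\partial_{\rm rad}v^0=\int_t^\infty e^{-ms}\frac{|x|}{2s}(4\pi s)^{-D/2}e^{-|x|^2/(4s)}\,ds\ge c|x|R^{-D}\ge\frac{cK^{D-1}}{\log^DK}.$$

The first inequality restricts the integral to $[R^2,2R^2]$.

Apply (6) to the decreasing multiplier $e^{-t(m+\lambda^2)}/(m+\lambda^2)$. It gives $|\nabla(v-v^0)|=O(K^{D-2}\log K)$, which is of smaller order. Thus $\partial_{\rm rad}u<0$ throughout the closed annulus, and every trajectory entering it succeeds. ∎

### C.5 Optimizing All Rewards

**Lemma 2 (Localization).** *For any function $f$ on a finite CMP, the task vector (3) with the Chebyshev weights gives $F^\top z=Tu$, where $u$ is linear in $f$ and*

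$$\|u\|_\infty\le\mu^{-1/2}\|f\|_\infty.$$

*At every state with $\operatorname{dist}(s,\operatorname{supp}f)\ge2k$,*

$$|u(s)-Mf(s)|\le2e^{-\ell}\mu^{-1/2}\|f\|_\infty.$$

*Proof.* Let $A=LL^*$ for the first row of the table in §4.2, and $A=L$ for the second. The $\varphi_j$ are eigenfunctions of $A$, and $u=M\Pi\chi(A)f$.

Since $\|L\|<2H$, the spectrum of $A$ lies in $[0,\alpha')$. The discarded eigenvalues lie in $[\alpha,\alpha')$. The standard Chebyshev bounds give $\chi(0)=1$, $|\chi|\le1$ on $[0,\alpha']$, and

$$\max_{[\alpha,\alpha']}|\chi|\le2e^{-2k\sqrt{\alpha/\alpha'}}\le2e^{-\ell}.$$

Because $\|M\|=1$,

$$\|u\|_2\le\|f\|_2,\qquad\|u-M\chi(A)f\|_2\le2e^{-\ell}\|f\|_2.$$

Stationarity gives $\rho(s)\ge\mu$ for every $s$, so passing to supremum norms costs a factor of at most $\mu^{-1/2}$.

Finally, write $\chi(x)=1-x\chi_1(x)$, where $\deg\chi_1=k-1$. Then

$$M\chi(A)=M-MA\chi_1(A).$$

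The product $MA$ equals $L^*$ or $I$. The last operator is therefore a polynomial of degree at most $2k-1$ in $P$ and $P^*$. Its entries vanish at distances of at least $2k$. ∎

*Proof of Theorem 4.* Normalize $f=re^{\tau r}$ to have maximum one, which does not change the policy. Let $U=\{r\ge\max r-\varepsilon\}$ and $v=M(f\mathbf 1_U)$. Then $\mu\le v\le1$, and $f\le e^{-\ell}$ outside $U$.

Apply the second bound of Lemma 2 to $f\mathbf 1_U$ and the first to $f\mathbf 1_{U^c}$. At distance at least $2k$ from $U$, we get

$$|u-v|\le3e^{-\ell}\mu^{-1/2}\le\frac{\mu}{8H}. \tag{12}$$

Call $s$ *far* if $\operatorname{dist}(s,U)>2k$. Then (12) holds at $s$ and at all its $P$-successors. The Bellman equation gives $Pv(s)=v(s)/\gamma\ge(1+1/H)v(s)$. Hence, at every far state,

$$Pu(s)-u(s)\ge\frac{3v(s)}{4H},\qquad\frac78v(s)\le u(s)\le\frac98v(s). \tag{13}$$

At every state, the greedy action is at least as good for $u$ as both the stay action and the behavior policy. Thus

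$$\mathbb E[u(s_{t+1})\mid s_0,\dots,s_t]\ge\max\{u(s_t),Pu(s_t)\}.$$

So $u(s_t)$ is a submartingale, bounded in absolute value by $\mu^{-1/2}$. Its expected increment at a far state is at least $3\mu/(4H)$. The expected number of far times is therefore at most $\frac83H\mu^{-3/2}$, and in particular that number is almost surely finite.

For deterministic dynamics, $u(s_t)$ is nondecreasing. By (13), each far step multiplies it by at least $1+2/(3H)\ge e^{1/(2H)}$. Its values at far states lie in $[7\mu/8,9/8]$. The number of far times is thus at most

$$1+2H\log\frac9{7\mu}\le H\ell.$$

At every other time, $s_t$ is within distance $2k$ of $U$. ∎

### C.6 The Rearrangement CMP

*Proof of Theorem 5.* The chain $P$ resamples one uniformly chosen object. It acts on level $l$ by $1-l/N$. Hence $M$ acts on that level by

$$c_l=\frac a{a+l},\qquad a=\frac{N(1-\gamma)}\gamma.$$

Let $i$ be the number of objects in place, and put $b=q-1$. The level-$l$ projection kernel is

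$$\sum_{|I|=l}\ \prod_{j\in I}\big(q\mathbf 1_{s_j=g_j}-1\big)=[y^l]\,(1+by)^i(1-y)^{N-i},$$

where $[y^l]$ extracts a coefficient. The predicted value at rank $d_k$ is therefore

$$u(i)=\sum_{l\le k}c_l\,[y^l]\,(1+by)^i(1-y)^{N-i}.$$

An action changes $i$ by at most one, and the agent can always stay. If $u$ is strictly increasing, the greedy agent follows a shortest path.

**Part (a).** At rank $d_1$, $u(i)=1+c_1(qi-N)$ is strictly increasing. For full rank, use $c_l=a\int_0^1y^{a+l-1}dy$ and

$$(1+by)^i(1-y)^{N-i}=\sum_t\binom it(qy)^t(1-y)^{N-t}. \tag{14}$$

The full-rank value is then

$$v(i)=\sum_t\alpha_t\binom it,\qquad\alpha_t=a\int_0^1y^{a-1}(qy)^t(1-y)^{N-t}dy>0.$$

This is also strictly increasing.

**Part (b).** Put $J=N-k+1\ge2$. Subtracting the generating functions at $i=k-1$ and $i=k-2$ gives

$$\frac{u(k-1)-u(k-2)}{qb^{k-2}}=\sum_{s=0}^{k-2}\binom{k-2}sb^{-s}\sum_{t=0}^{s+1}(-1)^t\binom Jtc_{k-1-s+t}.$$

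The term $s=0$ is $c_{k-1}-Jc_k$. We have $c_{k-1}/c_k\le k/(k-1)$, and $J\ge3$ when $k=2$. This term is therefore at most $-Jc_k/4$.

For $s\ge1$, every index $l$ that occurs satisfies $c_l/c_k\le k/l\le s+2$. Also,

$$\sum_{t\le s+1}\binom Jt\le(J+1)^{s+1}\le\tfrac32J(J+1)^s.$$

Our assumptions give $x:=k(J+1)/b\le(N+2)^2/(4b)<1/20$. The remaining terms have total absolute value at most

$$\tfrac32Jc_k\sum_{s\ge1}\frac{(s+2)x^s}{s!}\le\tfrac92Jc_k\frac x{1-x}<\tfrac14Jc_k.$$

Hence $u(k-1)<u(k-2)$. The greedy agent never decreases $u$, so it cannot pass from $k-2$ to $k-1$ objects in place. A uniform start has at least $k-1$ objects in place with probability at most $\binom N{k-1}q^{-(k-1)}\le(N/q)^{k-1}$.

**Part (c).** Take

$$w_j=\chi(1/\sigma_j),\qquad\chi(x)=\prod_{l=k+1}^N(1-c_lx).$$

This polynomial vanishes on all discarded levels. With $f=\mathbf 1_{\{g\}}/\rho(g)$, the filtered value is exactly

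$$M\chi(L)f=Mf-\chi_1(L)f,\qquad\deg\chi_1=N-k-1.$$

It agrees with $v$ at distance at least $N-k$ from the goal, that is, for $i=0,\dots,k$. By (14), it is a polynomial in $i$ of degree at most $k$. It must therefore equal $\sum_{t\le k}\alpha_t\binom it$, which is strictly increasing on $\{0,\dots,N\}$. ∎
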